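# A Sharp Quasi-Polynomial-Time Approximation Threshold for Technology Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *technology diffusion* problem of Goldberg and Liu, each vertex of a connected $n$-vertex graph has a threshold in $\{2,\dots,n\}$. A vertex activates once it would belong to an active component of at least that size. We seek a smallest seed set that activates the whole graph. Könemann, Sadeghian and Sanità gave an $O(\min\{r,l\}\log n)$-approximation, where $r$ is the diameter and $l$ is the number of distinct thresholds.

For every fixed $\varepsilon>0$ we give a randomized $(1+\varepsilon)\ln n$-approximation that runs in quasi-polynomial time. Ratio $(1-\varepsilon)\ln n$ is impossible in this time unless NP has randomized quasi-polynomial-time algorithms. In randomized polynomial time our method gives ratio $(1+\varepsilon)\ln n+O_\varepsilon(\min\{r,l\}\log\log n)$. For the version in which only $Q$ vertices must be activated, we obtain ratio $O(\log n)$ in randomized quasi-polynomial time.

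**Keywords:** Approximation Algorithms, Technology Diffusion, Randomized Rounding

## 1 Introduction

A new network protocol is useful to an operator only if it can be used to reach many others. Its deployment therefore depends on early adopters, whose presence persuades further operators to follow. How many early adopters are needed, and where should they be placed?

In the influence models of Kempe, Kleinberg and Tardos [15], an individual reacts to its neighbours. Goldberg and Liu [12] proposed a model for communication networks in which it reacts to the size of the whole active component it would join. Choosing seeds then combines covering with network design. We show that in quasi-polynomial time the network design part costs only an arbitrarily small fraction of $\ln n$. The problem has the same approximation threshold as set cover.

### 1.1 Non-local threshold model

Let $G=(V,E)$ be a connected graph on $n\ge 3$ vertices. As in [12], the thresholds $\theta(v)$ lie in $\{2,\dots,n\}$, so no vertex activates spontaneously. Initially a *seed set* is active. If $\mathcal A$ is the current active set, then $v$ activates when its component in $G[\mathcal A\cup\{v\}]$ has at least $\theta(v)$ vertices.

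The *technology diffusion* problem (TD) asks for a smallest seed set that eventually activates $V$. Its *quota version* asks for a smallest seed set that activates at least $Q$ vertices, which need not be connected.

### 1.2 Earlier work and our results

Let $r$ be the diameter of $G$ and $l$ the number of distinct thresholds. Goldberg and Liu [12] gave an $O(rl\log n)$-approximation and proved $\Omega(\log n)$ hardness. Könemann, Sadeghian and Sanità [18] improved the ratio to $O(\min\{r,l\}\log n)$. They raised the question of removing the factor $\min\{r,l\}$, which can be polynomial in $n$, and asked about the quota and budgeted versions. Esfandiari et al. [8] obtained ratio $O(\log l)$ on spiders. General results on directed polymatroid Steiner trees [11] lose a factor of order $\log^2 n/\log\log n$, even in quasi-polynomial time.

Our algorithms always meet their guarantees, and their running times are in expectation.

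**Theorem 1.** *For every fixed $\varepsilon>0$, TD has a randomized $(1+\varepsilon)\ln n$-approximation with running time $n^{(\log n)^{O(1/\varepsilon^2)}}$.*

In polynomial time, the product in the bound of [18] becomes a sum.

**Theorem 2.** *For every fixed $\varepsilon>0$, TD has a randomized polynomial-time approximation with ratio $(1+\varepsilon)\ln n+O_\varepsilon(\min\{r,l\}\log\log n)$.*

**Theorem 3.** *The quota version has a randomized $O(\log n)$-approximation in quasi-polynomial time, and a randomized $O(\log n+\min\{r,l\}\log\log n)$-approximation in polynomial time. Exceeding a budget $k$ by the same factors, one can activate as many vertices as the best $k$ seeds do.*

The leading constant in Theorems 1 and 2 is optimal.

**Theorem 4.** *Unless NP has randomized quasi-polynomial-time algorithms, no such algorithm approximates TD within $(1-\varepsilon)\ln n$ for a fixed $\varepsilon>0$. This holds even when $r\le3$ and $l=2$.*

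To prove Theorems 1 and 2, we use a fractional solution to classify potential seeds as *near* or *far*.

- Far seeds are expensive to connect, but each is useful during a single interval of the process. We use this to show that $O(\log\log n)$ rounds of network design suffice, where a covering argument would use $\Theta(\log n)$.
- Near seeds are almost free to connect, so we sample them independently. A union bound over all pairs of a vertex and a stage would need sampling rate $2\ln n$. We show that $(1+\varepsilon)\ln n$ is enough.

The outer loop is the round-or-cut method of Carr et al. [4], used with Wolsey's covering inequalities [19]. Belgi and Nutov [2, Proposition 5] also turn a failed purchase into a separating direction, in their case for Steiner trees with quotas. Other borrowed ideas are credited where they appear.

## 2 A $(1+\varepsilon)\ln n$ approximation algorithm for TD

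### 2.1 The structure of a solution

Let $F_t=\{v:\theta(v)\le t\}$, and call $t$ a *time*. Following [18], let $\Gamma_t(v)$ be the vertex set of the component of $v$ in $G[F_t\cup\{v\}]$. We write $\Gamma_t(S)=\bigcup_{v\in S}\Gamma_t(v)$, and use the same convention for other set-valued maps.

Fix a root $s$. For $S\ni s$, let $M_t(S)$ be the vertex set of the component of $s$ in $G[F_t\cup S]$. It grows with $t$ and with $S$. If $v\in S$ and $\Gamma_t(v)$ meets $M_t(S)$, then $\Gamma_t(v)\subseteq M_t(S)$. We say that $S$ *grows to $q$* if $|M_t(S)|\ge t$ for all $t\le q$.

**Lemma 2.1.** *If $S$ grows to $q$, then $S$ activates $M_q(S)$.*

*Proof.* We have $M_1(S)\subseteq S$. Suppose $M_t(S)$ is active, where $t<q$. The active component of $s$ has size at least $t$, so it absorbs every neighbour in $F_{t+1}\cup S$. Hence it absorbs $M_{t+1}(S)$. ∎

A *plan* for $(s,q,k)$ consists of sets $s\in A\subseteq B$ with $|A|\le k$ and $|B|\le 2k$ such that
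$$O_t:=\Gamma_t(A\cap M_t(B))\quad\text{has at least $t$ vertices for all } t\le q .$$
The next lemma combines the connectors of [12] with the lower bound of [18]. Keeping $A$ and $B$ separate will save a factor of two.

**Lemma 2.2.** *Let $K$ be a component of the final active set of some process, and let $A$ be the set of seeds in $K$. Then there are $s$ and $B$ such that $(A,B)$ is a plan for $(s,|K|,|A|)$.*

*Proof.* Activate the non-seeds of $K$ one at a time. Each joins an existing active component, since thresholds are at least 2. So every active component $C$ contains a seed, and $C\subseteq A\cup F_{|C|}$. Fewer than $|A|$ activations merge several components. Let $B$ consist of $A$ and the vertices activated in those steps.

Trace $K$ backwards, always passing to a largest merged component. This gives $K_0\subset\dots\subset K_m=K$, where $K_0\subseteq A$ and $K_i$ is formed by the activation of a vertex $v_i$. Choose $s\in K_0$.

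Given $t$, take the first $i$ with $|K_i|\ge t$. If $i=0$ or $|K_i|=t$, then $K_i\subseteq A\cup F_t$, and so $K_i\subseteq O_t$. Otherwise $|K_i|\ge|K_{i-1}|+2$, so $v_i\in B$. Each component of $K_i-v_i$ has fewer than $t$ vertices, so it lies in $A\cup F_t$, and it contains a seed. Thus $K_i\subseteq M_t(B)$ and $K_i-v_i\subseteq O_t$. ∎

Two vertices are *linked at time $t$* if some path joins them whose interior lies in $F_t$. For $v\in S$ let $\tau_S(v)=\min\{t:v\in M_t(S)\}$. By extending a tree at each time in turn, we obtain a *seed tree* on $S$, rooted at $s$. In it, each $v\ne s$ is linked at time $\tau_S(v)$ to its parent $p$, and $\tau_S(p)\le\tau_S(v)$. Seed trees have two properties.

**(T1)** Let $u,v\in S$ have $\tau_S(u),\tau_S(v)\le t$. If $u\in M_t(S')$ and $S'$ contains the tree path from $u$ to $v$, then $v\in M_t(S')$. This holds because all links on the path exist at time $t$.

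**(T2)** List vertices of $S$ in any order, starting with $s$ and allowing repeats. The tree distances from each entry to its nearest earlier entry sum to $O(|S|\log n)$. This is the online Steiner tree bound [14]: entries whose distance is at least $d\ge1$ are pairwise at least $d$ apart, so an Euler tour shows that there are at most $2|S|/d$ of them.

From now on $\varepsilon\le1/10$ is the reciprocal of an integer, and $n$ is large in terms of $\varepsilon$. Smaller instances are solved by enumeration.

**Theorem 2.3.** *Let $\alpha=\min\{r,l\}$, or let $\alpha=1+\log n/\log b$ for an integer $b\ge2$. Given $(s,q,k)$, a randomized algorithm either fails or returns a set that grows to $q$ and has size at most*
$$\big((1+7\varepsilon)\ln n+O(\varepsilon^{-1}\alpha\log\log n)\big)\,k .$$
*It never fails if a plan for $(s,q,k)$ exists. Its expected running time is polynomial for the first choice of $\alpha$, and $n^{O(b\log^2n)}$ for the second.*

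Theorems 1 and 2 follow from this and Lemmas 2.1 and 2.2. Set $q=n$, try all $s$ and $k$, and rescale $\varepsilon$. For Theorem 1 take $b=\lceil(\log n)^{1/\varepsilon^2}\rceil$.

### 2.2 The algorithm

Let $N_t(u)=\{v:u\in\Gamma_t(v)\}$. Fix a plan $(A,B)$, unknown to the algorithm. Define the *target* $(x^*,y^*)$ by $x^*_v=\mathbf 1[v\in A]$ and $y^*_{u,t}=\mathbf 1[u\in O_t]$ for $t\le q$. It satisfies
$$0\le x,y\le1,\qquad x(V)\le k,\qquad y_{u,t}\le x(N_t(u)),\qquad y_{u,t}\le y_{u,t+1},\tag{P}$$
where the last constraint is an equation if $F_t=F_{t+1}$.

Fix a point $(x,y)$ satisfying (P). A *cut* is a linear inequality that the target satisfies and $(x,y)$ violates.

Put $\eta=\varepsilon/6$. A vertex $u$ is *heavy* at time $t$ if $y_{u,t}\ge\eta$, and *light* otherwise. A vertex $v$ is *near* at time $t$ if $\Gamma_t(v)$ contains a heavy vertex, and *far* otherwise. A near vertex stays near. Let $\nu(v)$ be the first time at which $v$ is near, or $q+1$ if there is none. Define
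$$C_t(v)=\begin{cases}\Gamma_t(v)&\text{if }\nu(v)\le t,\\ \emptyset&\text{otherwise,}\end{cases}\qquad \Phi_t(S)=\Gamma_t(\{v\in S:\tau_S(v)\le t<\nu(v)\}).$$
Note that $\Phi_t(S)$ is a set of light vertices of $M_t(S)$.

**Centers and hooks.** Scan the pairs $(u,t)$ with $u$ heavy at $t$, in order of time. If the unmarked vertices of $N_t(u)$ have $x$-weight at least $\eta/2$, declare $(u,t)$ a *center* and mark $N_t(u)$. There are at most $2k/\eta$ centers. A set $S$ *reaches* a center $(u,t)$ if $u\in M_t(S)$.

For each $v$ with $t=\nu(v)\le q$, fix a vertex $u\in\Gamma_t(v)$ that is heavy at $t$. The *hooks* of $v$ are the vertices of $N_t(u)$ that are marked just after $(u,t)$ is scanned. By (P) they have $x$-weight at least $\eta/2$. Moreover:

**(H)** If $S$ reaches all centers and contains both $v$ and a hook of $v$, then $\tau_S(v)\le\nu(v)$.

Indeed, the hook joins $M_t(S)$ through the center that marked it. It then brings in $u$, and hence $v$.

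**Obstacles and tasks.** An *obstacle* at time $t\le q$ is a set $H$ with $|H|<t$ and
$$\sum_v x_v\min\Big\{1,\frac{|C_t(v)\setminus H|}{t-|H|}\Big\}<1-\varepsilon .$$
Its *demand* is $t$ minus the number of vertices of $H$ that are heavy at $t$. For each $t$ we store at most one obstacle $H_t$, with demand $D_t$. We put $D_t=0$ if none is stored.

There are two kinds of *task*. Each center is a task, which $S$ *completes* by reaching it. Each time $t$ with a stored obstacle is a task, which $S$ completes if $|\Phi_t(S)|\ge4D_t$.

The algorithm rests on three lemmas, proved in the next three subsections.

**Lemma 2.4.** *We can find either a cut, or $R=O(\log n)$ sets $S_1,\dots,S_R$ of size $O(\alpha k/\varepsilon)$ such that every task is completed by at least $R/2$ of them. Here $R$ is divisible by 4.*

**Lemma 2.5.** *From such sets we can find a set $S$ of size $O(\varepsilon^{-1}\alpha k\log\log n)$ that reaches all centers and has $|\Phi_t(S)|\ge D_t$ for all $t$.*

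**Lemma 2.6.** *Suppose $S$ reaches all centers. We can find either an obstacle $H\supseteq M_t(S)$ at some time $t$, or at most $(1+7\varepsilon)k\ln n$ vertices whose addition makes $S$ grow to $q$.*

> **ALGORITHM 1: RoundOrCut**
>
> **Input:** A point $(x,y)$.
> **Output:** A cut, or a set that grows to $q$.
>
> 1. If a constraint of (P) is violated, return it. Otherwise compute the centers, and start with no stored obstacles.
> 2. Apply Lemma 2.4. If it finds a cut, return the cut.
> 3. Apply Lemma 2.5 to obtain $S$.
> 4. Apply Lemma 2.6. If it extends $S$, return the extension. Otherwise store its obstacle as the new $H_t$ and go to Step 2.

*Proof of Theorem 2.3.* An obstacle found in Step 4 contains $\Phi_t(S)$, and hence at least $D_t$ light vertices. Since $|H|<t$, its demand exceeds $D_t$. Demands are at most $n$, so Algorithm 1 stops after at most $n^2+1$ iterations.

The cuts will have encoding length polynomial in $n$. Use Algorithm 1 as a separation oracle for the one-point polytope $\{(x^*,y^*)\}$. If every call returned a cut, the ellipsoid method [13] would declare this polytope empty after polynomially many calls. So if a plan exists, some call returns a set, and this set has the required size. If no call does, we report failure. Apart from Lemma 2.8 below, all steps take expected polynomial time. ∎

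### 2.3 Completing tasks

We first treat a single time, using the greedy profit idea of Khuller, Purohit and Sarpatwar [16]. Call $T\ni s$ *$t$-connected* if $T\subseteq M_t(T)$.

**Lemma 2.7.** *Given $t$, $\kappa$, sets $E(v)\subseteq\Gamma_t(v)$ and vertex prices $p\ge0$, we can find in polynomial time a $t$-connected set $S$ of size $O(\kappa)$ such that $p(E(S))\ge p(E(T))/2$ for every $t$-connected $T$ with $|T|\le\kappa$.*

*Proof.* Order $V$ greedily, always picking a vertex $v$ that maximizes the price of the uncovered part of $E(v)$. Call this price $\pi(v)$. Then $p(E(S))\ge\pi(S)$ for all $S$.

Fix a best $T$, and put $P=p(E(T))$. Let $T'$ consist of the first $|T|$ picks that cover a new vertex of $E(T)$, or all such picks if there are fewer. If there are fewer, then $\pi(T')\ge P$. Otherwise each pick in $T'$ has profit at least $(P-\pi(T'))/|T|$. In both cases $\pi(T')\ge P/2$.

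Every vertex of $T'$ equals or is linked to a vertex of $T$. So the graph of links at time $t$ has a walk from $s$ of length at most $4\kappa$ and profit at least $P/2$. Rooted orienteering in undirected graphs has a constant-factor approximation [3]. It finds a walk within this length bound with profit $\Omega(P)$. Repeat a constant number of times, setting the prices of covered vertices to zero each time. ∎

Given weights $w\ge0$ and a set $S^\circ\ni s$, put $Z_t=\Phi_t(S^\circ)$ and
$$f(S)=\sum_{\text{centers }(u,t)}w_{u,t}\,\mathbf 1[u\in M_t(S)]+\sum_{t:D_t>0}w_t\min\Big\{1,\frac{|\Phi_t(S)\setminus Z_t|}{D_t}\Big\}.\tag{1}$$

**Lemma 2.8.** *Within the time bounds of Theorem 2.3 we can find $S$ with $|S|=O(\alpha k)$ and $f(S)\ge f(B)/2$.*

*Proof.* We extend $f$ to sets $\Pi$ of pairs $(v,\tau)$. Let $\Pi_t$ be the set of vertices that occur in $\Pi$ with $\tau\le t$. In (1), replace $M_t(S)$ by $\Gamma_t(\Pi_t)$, and replace $\Phi_t(S)$ by $\Gamma_t(\{v\in\Pi_t:\nu(v)>t\})$. The extension is monotone and submodular, and making a pair earlier cannot decrease it. The value $f(S)$ is its value on $\{(v,\tau_S(v)):v\in S\}$.

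*Size $O(rk)$.* Choose $2k$ pairs of the form $(v,1)$ greedily. They have value at least $(1-1/e)f(B)$. Let $S$ contain a shortest path from $s$ to each chosen vertex.

*Size $O(lk)$.* Group the times into at most $l+1$ classes according to $F_t$. By (P), none of $M_t$, $\Phi_t$ and $Z_t$ varies within a class. The center terms of a class are the price of $M_t(S)$ under suitable prices. Its other terms form a nondecreasing concave function of $|\Phi_t(S)\setminus Z_t|$ that vanishes at zero. Apply Lemma 2.7 to each of these two parts, comparing with $T=B\cap M_t(B)$, and take the union over all classes.

*Size $O(k+k\log n/\log b)$.* We use the recursive greedy method of Chekuri and Pál [6]; see [11] for a version on trees.

A *state* is a set of at most $\log_2(2k)+1$ pairs, and the initial state is $\{(s,1)\}$. A *step* may add one pair $(v,t)$, provided the state has a pair $(u,t')$ with $t'\le t$ and with $u$ equal or linked to $v$ at time $t$. It may then discard any pairs. If $S$ consists of $s$ and the vertices added along a walk from the initial state, then $\tau_S(v)\le t$ for each added pair $(v,t)$.

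Some walk of $2k$ steps adds all pairs $(v,\tau_B(v))$ with $v\in B$. To see this, search the seed tree of $B$ depth first, visiting a largest child subtree last. Keep only the vertices that have an undiscovered child. Subtree sizes at least halve from one kept vertex to the next, so the states are small enough.

We claim that, given two end states and $N\le b^d$, we can find an $N$-step walk between them whose added pairs have at least $1/(d+1)$ of the best value. This holds for any monotone submodular $f$ with $f(\emptyset)=0$. For $d=0$, enumerate.

For $d\ge1$, split the steps into at most $b$ segments of length at most $b^{d-1}$, and try all intermediate states. Solve the segments in order, each for its marginal value over the earlier ones. Consider the guess that matches a best walk $W^*$. Let $W_i$ and $W_i^*$ be the computed and optimal segments, and let $W=\bigcup_i W_i$. Then
$$f(W)\ge\frac1d\sum_if\Big(W_i^*\,\Big|\bigcup_{j<i}W_j\Big)\ge\frac1d\sum_if(W_i^*\mid W)\ge\frac{f(W^*)-f(W)}d ,$$
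which proves the claim.

Take $N=2k$ and $d=\lceil\log_b2k\rceil$, and try all final states. There are $n^{O(\log n)}$ states, so the time is $n^{O(b\log^2n)}$. Running this $d+1$ times on marginal values gives value at least $(1-1/e)f(B)$. ∎

*Proof of Lemma 2.4.* First consider task weights that sum to one. We find either a cut, or a set of size $O(\alpha k/\varepsilon)$ that completes tasks of weight at least $3/4$.

Start with $S^\circ=\{s\}$. While the incomplete tasks have weight more than $1/4$, apply Lemma 2.8 with the weights of the completed tasks set to zero. If the result has value at least $\eta/16$, add it to $S^\circ$. Over all additions, a task contributes at most five times its weight. So there are at most $80/\eta$ additions.

If the result has value below $\eta/16$, then $f(B)<\eta/8$, and we construct a cut. For an incomplete center $(u,t)$ put $h=y_{u,t}$. For an incomplete time $t$, let $L_t$ consist of $Z_t$ and the light vertices of $H_t$, and put
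$$h=1-\frac1{D_t}\sum_{u\in L_t}y_{u,t}-\sum_vx_v\min\Big\{1,\frac{|C_t(v)\setminus H_t|}{D_t}\Big\}.$$
With the sets held fixed, each $h$ is an affine function of $(x,y)$.

At the current point every $h$ is at least $\eta$. For centers this holds by definition. For a time $t$, the set $L_t$ has fewer than $5D_t$ vertices, all light. Also $D_t\ge t-|H_t|$, and $H_t$ is an obstacle. Hence $h\ge\varepsilon-5\eta=\eta$.

At the target, every $h$ is at most the corresponding unweighted term of $f(B)$. For centers this follows from $O_t\subseteq M_t(B)$. For a time $t$, at least $D_t$ vertices of $O_t$ lie outside the heavy part of $H_t$. Each of them belongs to $L_t$, to $C_t(v)\setminus H_t$ for some $v\in A$, or to $\Phi_t(B)\setminus Z_t$. Divide the resulting inequality by $D_t$. It remains true when individual terms are capped at one.

Thus $\sum wh\le\eta/8$ at the target, whereas $\sum wh>\eta/4$ at the current point. This gives the cut.

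Finally we apply boosting [10]. Let $m\le n^2+n$ be the number of tasks, and put $R=8\lceil\log_2(m+2)\rceil$. Start with unit weights. In round $i$, compute $S_i$ as above for the normalized weights, and halve the weight of each task it completes. The total weight is multiplied by at most $5/8$ in each round. A task completed $c$ times therefore satisfies $2^{-c}\le m(5/8)^R$, which gives $c\ge R/2$. ∎

### 2.4 Keeping only $O(\log\log n)$ sets

We buy a few of the sets $S_i$ at random and repair what they miss. As in Bansal and Pruhs [1], demands are grouped by powers of two. The main point is that all possible repairs together cost only a polylogarithmic factor more than one $S_i$.

*Proof of Lemma 2.5.* Let $\sigma=\max_i|S_i|$. Draw $\zeta$ indices independently and uniformly from $\{1,\dots,R\}$, and let $S$ initially be the union of their sets.

**Repairing centers.** Assign each center $(u,t)$ to a set $S_i$ that reaches it. Choose a *witness* $v\in S_i$ with $\tau_{S_i}(v)\le t$ and $u\in\Gamma_t(v)$. For each $i$, list $s$ and then the witnesses, in order of the times of their centers. The repair set of a center is the path in the seed tree of $S_i$ from its witness to the nearest earlier entry.

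Add to $S$ the repair set of every center that no sampled set reaches. If an earlier center is reached and its witness is in $S$, then that witness lies in $M_t(S)$. So (T1) and induction show that $S$ now reaches all centers. By (T2), the repair sets have total size $O(R\sigma\log n+k/\eta)$. Each is bought with probability at most $2^{-\zeta}$.

**Windows.** Fix $i$ and a power of two $D\le 2n$. Write $\tau=\tau_{S_i}$, and let $\mathcal T=\{t\le q:|\Phi_t(S_i)|\ge2D\}$. Define
$$\varphi(a,c)=|\Gamma_a(\{v\in S_i:\tau(v)\le a,\ \nu(v)>c\})| .$$
This is nondecreasing in $a$ and nonincreasing in $c$, and $\varphi(t,t)=|\Phi_t(S_i)|$.

We cover $\mathcal T$ by disjoint *windows* $[a_1,c_1],\dots,[a_p,c_p]$. Here $a_j$ is the first uncovered time in $\mathcal T$, and $c_j$ is the largest $c\le q$ with $\varphi(a_j,c)\ge D$. By monotonicity,
$$|\Phi_t(S_i)|\ge D\quad\text{for every $t$ in a window.}\tag{2}$$

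Put $c_{p+1}=q$ and
$$V_j=\{v\in S_i:\tau(v)\le c_j,\ a_j<\nu(v)\le c_{j+1}+1\}.$$
Let $t\in\mathcal T\cap[a_j,c_j]$. Vertices with $\nu(v)>c_{j+1}+1$ contribute fewer than $D$ vertices to $\Phi_t(S_i)$. Indeed, there are none if $c_{j+1}=q$, and otherwise $\varphi(a_{j+1},c_{j+1}+1)<D$. Hence
$$|\Gamma_t(\{v\in V_j:\tau(v)\le t<\nu(v)\})|\ge D.\tag{3}$$
If $j'\le j-2$, then every $v\in V_{j'}$ has $\tau(v)\le a_j$ and $\nu(v)\le a_j$. In particular, $V_{j'}$ and $V_j$ are disjoint.

**Repairing a window.** List $s$ and then $V_1,V_3,V_5,\dots$, each in order of increasing $\tau$. Make a second list in the same way for the even indices. For $v\in V_j$, take the tree path to the nearest earlier entry $\hat v$ of its list. If $\hat v$ comes from an earlier set $V_{j'}$, take a hook of $\hat v$ as well. Let $Y_j$ be the union of these vertices over all $v\in V_j$. By (T2), $\sum_j|Y_j|=O(\sigma\log n)$.

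Suppose $S\supseteq Y_j$. We claim that $\tau_S(v)\le t:=\max\{\tau(v),a_j\}$ for all $v\in V_j$. In every case $\tau(\hat v)\le t$. Also $\hat v\in M_t(S)$: this is trivial for $s$, follows by induction if $\hat v\in V_j$, and follows from (H) otherwise. So (T1) proves the claim. By (3), we get $|\Phi_t(S)|\ge D$ throughout $\mathcal T\cap[a_j,c_j]$.

**Few windows need repair.** For each window $J$, consider the windows that have the same $D$, over all $i$, and contain the left endpoint of $J$. If there are at least $R/4$ of them, take the $R/4$ that extend furthest to the right. Their indices $i$ are distinct, and we call them the *left guard* of $J$. Define the *right guard* symmetrically. Buy the repair set of $J$ if the sample misses one of its guards. This has probability at most $2(3/4)^\zeta$.

Now let $D_t>0$, and let $D$ be the power of two in $[D_t,2D_t)$. For at least $R/2$ indices $i$, the time $t$ lies in the corresponding $\mathcal T$, and hence in a window. Let $J$ be a shortest of these windows.

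Each of these windows contains an endpoint of $J$. So one endpoint lies in at least $R/4$ of them. The guard at that endpoint exists, and all its windows contain $t$. If the sample hits this guard, then (2) gives $|\Phi_t(S)|\ge D$. Otherwise $J$ is repaired, with the same conclusion.

The expected size of all repairs is $O\big((3/4)^\zeta(R\sigma\log^2n+k/\eta)\big)$. For a suitable $\zeta=O(\log\log n)$ this is at most $\sigma+k/\eta$. Repeat the experiment until the repairs have at most twice that size. ∎

### 2.5 Rounding at rate $(1+O(\varepsilon))\ln n$

We show that a failure of independent sampling exhibits either an obstacle or one of about $n^{1+\varepsilon}$ unlikely events. Each event is described by a few of the samples, in the spirit of the fingerprints of Kleitman and Winston [17].

*Proof of Lemma 2.6.* Write $M_t=M_t(S)$, $z=x/(1-\varepsilon)$ and $N'_t(u)=\{v:u\in C_t(v)\}$. A *unit sample* contains each $v$ independently with probability $1-e^{-z_v}$. It misses a set $U$ with probability $e^{-z(U)}$. Let $X$ be the union of independent unit samples $\xi_1,\dots,\xi_L$, where $L=\lceil(1+4\varepsilon)\ln n\rceil$.

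For each $v\in X$ with $\nu(v)\le q$ that has no hook in $X$, add one hook. Call the resulting set $X'$. Given $v\in X$, a hook is needed with probability at most $e^{-L\eta/2}=o(1)$. Hence
$$\mathbb E|X'|\le(1+o(1))\frac{Lk}{1-\varepsilon}\le(1+6\varepsilon)k\ln n .$$
By Markov's inequality, $|X'|\le(1+7\varepsilon)k\ln n$ with probability at least $\varepsilon/2$.

By (H), $M_t(S\cup X')\supseteq M_t\cup C_t(X)$. So $S\cup X'$ grows to $q$ unless, for some $t^*\le q$, the set $Z^*=M_{t^*}\cup C_{t^*}(X)$ has fewer than $t^*$ vertices. In that case we run the search below, which ends with an obstacle or an *accident*. We will show that accidents have probability $o(1)$. Therefore $O(1/\varepsilon)$ trials suffice in expectation.

**The search.** Put $\delta=\varepsilon/100$. For $0\le j\le1/\varepsilon$ let $g_j=\lceil n^\varepsilon\rceil^{1/\varepsilon-j}$, and let $t_j$ be $t^*$ rounded down to a multiple of $g_j$. Thus $g_0\ge n$ and $t_{1/\varepsilon}=t^*$.

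We maintain sets $H\subseteq Z^*$ and $U\subseteq V\setminus X$, both initially empty. We pass through the levels $j=1,\dots,1/\varepsilon$, skipping those with $t_j=0$. At level $j$, put $t=t_j$ and proceed as follows.

1. Add $M_t$ to $H$. Call $u$ *forced* if $z(U\cup N'_t(u))\ge1-\varepsilon$. Add forced vertices to $H$ in a fixed order, until none remains or $|H|\ge t$. If an added vertex lies outside $Z^*$, stop with an accident.
2. Put $D=t-|H|$. If $D\le4(g_j-1)/\varepsilon$, go to the next level. Otherwise, if $H$ is an obstacle at time $t$, return it.
3. Put $Z=\emptyset$. While some $i$ has $|C_t(\xi_i)\setminus(H\cup Z)|\ge\delta D$, add $C_t(\xi_i)\setminus H$ to $Z$.
4. Let $U'=U\cup\{v:|C_t(v)\setminus(H\cup Z)|\ge\delta D\}$. If $z(U')<z(U)+\varepsilon/4$, stop with an accident. Otherwise set $U=U'$ and go to Step 1.

The stopping rule of Step 3 ensures that $X$ misses $U'$. Whenever Step 3 is reached we have $D>0$, so no vertex outside $H$ is forced. In particular $z(U)<1-\varepsilon$. We also have
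$$|Z|\le|Z^*\setminus H|<D+g_j-1<(1+\varepsilon/4)D.\tag{4}$$
So Step 3 runs $O(1/\varepsilon)$ times in total, and each run uses at most $2/\delta$ indices. At the last level, $g_j=1$ and $D>0$, so Step 2 cannot move on. The search therefore ends with an obstacle or an accident.

**Transcripts.** The *transcript* records the indices used in each run of Step 3 so far. It names at most $c=O(1/\varepsilon^2)$ samples, so there are $(\log n)^{O_\varepsilon(1)}$ possible transcripts.

Fix $j$, $t_j$ and a transcript. Note that $t_j$ determines $t_1,\dots,t_{j-1}$. Condition on the named samples. We can now replay the search without knowing $Z^*$ or the other samples, letting the transcript dictate Step 3. The replay determines all the sets $H$, $U$, $Z$ and $U'$. At least $L-c$ samples remain independent of them. We bound accidents by a union bound over replays.

**Accidents in Step 1.** On entering level $j$ we have $t_j-|H|\le5g_{j-1}/\varepsilon$. For $j=1$ this holds because $g_0\ge n$. For $j>1$ it follows from $t_j-t_{j-1}<g_{j-1}$ together with the exit rule of Step 2, or with $t_{j-1}=0$. So at most $5g_{j-1}/\varepsilon$ forced vertices are added at this level.

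There are at most $n/g_j$ positive values of $t_j$. For each level and transcript we therefore consider $O(n^{1+\varepsilon}/\varepsilon)$ forced vertices in total.

An accident at $u$ requires $X$ to miss $U\cup N'_t(u)$. This has conditional probability at most $e^{-(1-\varepsilon)(L-c)}=O_\varepsilon(n^{-1-2\varepsilon})$. The total is $o(1)$.

**Accidents in Step 4.** Put $\omega(u)=z(N'_t(u)\setminus U')$. Since $H$ is not an obstacle,
$$D\le D\,z(U')+\sum_{u\notin H}\omega(u).$$
No $u\notin H$ is forced, so $\omega(u)<1-\varepsilon-z(U)$. At an accident we have $z(U')<z(U)+\varepsilon/4$, and (4) gives
$$\mu:=\sum_{u\notin H\cup Z}\omega(u)\ge\Big(1-z(U)-\frac\varepsilon4\Big)D-\Big(1+\frac\varepsilon4\Big)\big(1-\varepsilon-z(U)\big)D\ge\frac{\varepsilon D}2 .$$

Consider a replay in which these bounds on $\omega$ and $\mu$ hold. For an unnamed sample $\xi$, let $Y=|C_t(\xi\setminus U')\setminus(H\cup Z)|$. Then
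$$\mathbb EY=\sum_{u\notin H\cup Z}\big(1-e^{-\omega(u)}\big)\ge\mu/2 .$$
The events that $\xi$ hits sets $I$ and $I'$ have covariance $e^{-z(I\cup I')}(1-e^{-z(I\cap I')})\le z(I\cap I')$. Consequently
$$\operatorname{Var}Y\le\sum_{v\notin U'}z_v\,|C_t(v)\setminus(H\cup Z)|^2\le\delta D\mu .$$
Since $\delta D\le\mu/4$, Chebyshev's inequality gives
$$\Pr[Y<\delta D]\le\frac{16\delta D}\mu\le\frac{32\delta}\varepsilon<\frac1e .$$

At an accident, Step 3 has stopped, so $Y<\delta D$ for every unnamed sample. This has conditional probability at most $e^{-(L-c)}=O_\varepsilon(n^{-1-4\varepsilon})$. There are $n(\log n)^{O_\varepsilon(1)}$ replays, so the total is again $o(1)$. ∎

## 3 An $O(\log n)$ approximation algorithm for the quota version

An optimal solution may now have many components, and building them greedily would cost a second logarithmic factor. We avoid this by letting large active components spread into the territory of smaller ones.

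*Proof of Theorem 3.* Suppose that $k$ seeds activate at least $Q$ vertices. Let the final components be $K_i$, with seed sets $A_i$ and with roots $s_i$ from Lemma 2.2.

Run Theorem 2.3 with $\varepsilon=1/10$ on every triple $(s,q,\kappa)$ with $\kappa\le k$. Call the triple *good* if a set is returned, and call that set its *starter*. The starter has size at most $\rho\kappa$, where $\rho=O(\log n+\alpha\log\log n)$. It puts $s$ in an active component of size at least $q$. All triples $(s_i,|K_i|,|A_i|)$ are good.

A *block* $\beta$ consists of a good triple $(s,q,\kappa_\beta)$ and a $q$-connected set $T_\beta$ with root $s$. We require $|T_\beta|=O(\kappa_\beta)$, with the constant of Lemma 2.7. The *territory* of the block is $P_\beta=\Gamma_q(T_\beta)$. If $T_\beta$ is seeded and an active component of size at least $q$ meets $P_\beta$, then that component absorbs $P_\beta$.

**A fractional solution.** Consider the linear program
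$$\min\Big\{\sum_\beta\kappa_\beta z_\beta:\ y_u\le\sum_{\beta:u\in P_\beta}z_\beta,\ \ 0\le y\le1,\ \ y(V)\ge Q,\ \ z\ge0\Big\}.$$
Its dual maximizes $\lambda Q-\sum_u(\lambda-p_u)^+$ over $\lambda,p\ge0$, subject to $p(P_\beta)\le\kappa_\beta$ for all blocks.

If $(\lambda,p)$ has objective value at least $3k$, then $p(\bigcup_iK_i)\ge3k$. Hence $p(K_i)\ge3|A_i|$ for some $i$. The set $A_i$ is $|K_i|$-connected, and $K_i\subseteq\Gamma_{|K_i|}(A_i)$. So applying Lemma 2.7 to all good triples finds a violated constraint.

As in [5], the ellipsoid method now yields polynomially many blocks that exclude dual value $3k$. Solving the primal on these blocks gives a solution of cost at most $3k$.

**Sampling.** Put $L=\lceil\ln(8n)\rceil$. Independently for each block, take a Poisson number of copies with mean $8Lz_\beta$. Let $m_u$ count the copies whose territory contains $u$.

The expectation of $\min\{1,m_u/L\}$ is a nondecreasing concave function of $\mathbb Em_u$. It vanishes at $0$ and is at least $1-e^{-L}$ at $8L$. It is therefore at least $(1-e^{-L})y_u$. The sum of these variables is at most $n$ and has expectation at least $Q-1/8$. Hence
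$$\sum_u\min\{1,m_u/L\}\ge Q-\tfrac12\tag{5}$$
with probability at least $3/(8n)$. Since $\kappa_\beta\le k$, a Chernoff bound shows that the copies have total $\kappa$-value at most $48kL$, except with probability at most $1/(8n)$. Repeat until both events hold. Then seed $T_\beta$ for every copy, which uses $O(k\log n)$ seeds.

**Choosing starters.** Order the copies by nonincreasing $q$. A *chain* is a subsequence in which consecutive territories intersect. The *depth* of a copy is the largest length of a chain that ends in it. Seeding the starter of a copy activates all territories along every chain that begins there.

For $1\le d\le L$, let $W_d$ be the union of the territories of depth at least $d$. Let $c_d$ be the total $\kappa$-value of the copies of depth exactly $d$. The $d$-th member of a longest chain to a given copy has depth exactly $d$. So the starters of depth $d$ activate $W_d$.

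Each vertex $u$ lies in $W_d$ for all $d\le\min\{m_u,L\}$. By (5), the average of $|W_d|$ is at least $Q-1/2$. The average of $c_d$ is at most $48k$.

Let $e$ be the first depth with $c_e\le96k$, so that $e-1<L/2$. Seed all starters of depth $e$. We are done unless $\Delta=Q-|W_e|\ge1$.

In that case, the numbers $|W_d\setminus W_e|$ have average at least $\Delta-1/2$, and they vanish for $d\ge e$. Those smaller than $\Delta$ contribute at most $(\Delta-1)/2$ to the average, so the others contribute at least $\Delta/2$. Hence some $d$ satisfies
$$|W_d\setminus W_e|\ge\Delta\qquad\text{and}\qquad\frac{|W_d\setminus W_e|}{c_d}\ge\frac\Delta{96k}.$$
Assign each vertex of $W_d\setminus W_e$ to a copy of depth $d$ whose starter activates it. Seed these starters in decreasing order of assigned vertices per unit of $\kappa$, until $\Delta$ vertices are gained. Their total $\kappa$-value is at most $97k$.

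We have activated $Q$ vertices with $O((\rho+\log n)k)$ seeds. Take $b=\lceil\log_2 n\rceil$ for the quasi-polynomial bound, and $\alpha=\min\{r,l\}$ for the polynomial bound. For the quota version, try all $k$. For a given budget $k$, try all $Q$. In both cases, discard any guess for which no fractional solution of cost at most $3k$ is found. ∎

## 4 Complexity

Logarithmic hardness was proved in [12, 18]. To obtain the constant 1, we need a reduction of linear size that almost preserves the optimum.

We use a consequence of Feige's theorem [9] observed by Chlebík and Chlebíková [7]. For every fixed $\varepsilon'>0$, approximating minimum dominating set in $N$-vertex graphs within $(1-\varepsilon')\ln N$ is NP-hard under quasi-polynomial-time reductions.

*Proof of Theorem 4.* Given a graph on $N$ vertices, put $c=\lceil2/\varepsilon\rceil$. For each of its vertices create one *set vertex* and $c$ *element vertices*. The set vertices form a clique. The set vertex of $v$ is also adjacent to the element vertices of every vertex that $v$ dominates. Element vertices have threshold 2, and set vertices have threshold $cN+1$. Thus $n=(c+1)N$, $r\le3$ and $l=2$.

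Seeding the set vertices of a dominating set activates all element vertices, and then everything else.

Conversely, let $A$ be a feasible seed set. If it contains every set vertex, it yields a dominating set of size at most $|A|$. Otherwise, consider the moment just before the first non-seed set vertex activates. At least $cN$ vertices are active. Each is a seed, or an element vertex adjacent to a seeded set vertex. So at most $|A|$ element vertices have no seeded neighbour. The seeded set vertices therefore dominate all but $|A|/c$ of the original vertices, and we obtain a dominating set of size at most $(1+1/c)|A|$.

A $(1-\varepsilon)\ln n$-approximation for TD would thus approximate dominating set within
$$(1+\varepsilon/2)(1-\varepsilon)\ln((c+1)N)\le(1-\varepsilon/3)\ln N$$
for large $N$. ∎

## 5 Further Work

We have determined the approximation threshold of TD in quasi-polynomial time. We have also determined it in polynomial time when $\min\{r,l\}=o(\log n/\log\log n)$. We do not obtain a polynomial-time $O(\log n)$-approximation for all instances. The only superpolynomial step is Lemma 2.8, so a polynomial-time version of that lemma with $\alpha=O(\log n/\log\log n)$ would give one.

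For the quota version, Theorems 3 and 4 match only up to a constant factor, and it would be interesting to know whether its threshold is also $\ln n$. Finally, our arguments use unit seed costs and thresholds of at least 2, both of which are needed in Lemma 2.2. They do not apply to the version with vertex costs proposed in [18].

## Bibliography

[1] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM J. Comput.*, 43(5), 2014.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[3] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 37(2), 2007.

[4] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[5] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

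[6] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[7] M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation*, 206(11), 2008.

[8] H. Esfandiari, M. Hajiaghayi, J. Könemann, H. Mahini, D. Malec, and L. Sanità. Approximate deadline-scheduling with precedence constraints. In *ESA*, 2015. arXiv:1507.00748.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[10] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.

[11] R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In *SODA*, 2020. arXiv:1812.01768.

[12] S. Goldberg and Z. Liu. The diffusion of networking technologies. In *SODA*, 2013. arXiv:1202.2928.

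[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4(3), 1991.

[15] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[16] S. Khuller, M. Purohit, and K. Sarpatwar. Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems. In *SODA*, 2014.

[17] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41(2), 1982.

[18] J. Könemann, S. Sadeghian, and L. Sanità. Better approximation algorithms for technology diffusion. In *ESA*, 2013.

[19] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.
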